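\documentclass{article}
\usepackage[vmargin=20mm,hmargin=30mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\vw{\bm w}\def\vr{\bm r}\def\vp{\bm p}\def\vu{\bm u}\def\vz{\bm z}\def\vy{\bm y}
\def\vl{\bm\ell}\def\vzeta{\bm\zeta}
\def\Ab{\mathbf A}\def\Bb{\mathbf B}\def\Gb{\mathbf G}\def\Hb{\mathbf H}\def\Ib{\mathbf I}\def\Yb{\mathbf Y}
\def\RR{\mathbb R}\def\cS{\mathcal S}\def\cD{\mathcal D}\def\cK{\mathcal K}\def\ep{\epsilon}
\DeclareMathOperator{\tr}{tr}

\title{Fletcher--Reeves Adaptive Momentum beyond Quadratics: Acceleration under the Kantorovich Condition\\ and a Sharp Dini Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent with a fixed learning rate and Fletcher--Reeves momentum (FRGD) has no momentum parameter to tune. For strongly convex functions with Lipschitz Hessian, Wang and Ye proved a non-accelerated decrease over the first $K$ iterations, using a learning rate of order $K^{-2}$. We remove the horizon and prove acceleration. Suppose that the Hessian is $M$-Lipschitz and has eigenvalues in $[\mu,L]$ at the starting point, and that $h=M\|\nabla f(\vw_0)\|/\mu^2$ is at most an absolute constant $c$. Then, for every learning rate $\alpha\le c/L$, FRGD converges at the rate $1-\sqrt{(1-O(h))\alpha\mu}$ in every dimension. The condition on $h$ is optimal up to the constant: one smooth strongly convex function makes FRGD diverge for all small learning rates. We also determine the regularity needed near a minimizer. Dini continuity of the Hessian at the minimizer gives local accelerated convergence, while for every non-Dini modulus FRGD can fail to converge from arbitrarily close starting points.
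\end{abstract}

\section{Introduction}
Given a twice continuously differentiable function $f$, such as an empirical risk, consider
\[
\min_{\vw\in\RR^d}f(\vw).
\]
Near a minimizer with Hessian eigenvalues in $[\mu,L]$, momentum reduces the iteration count of gradient descent (GD) from order $\kappa=L/\mu$ to order $\sqrt\kappa$ \cite{Polyak}. The right momentum depends on $\mu$, which is rarely known. Wang and Ye \cite{WY} proposed keeping the learning rate $\alpha$ fixed and taking the momentum from the Fletcher--Reeves nonlinear conjugate gradient (NCG) method \cite{FR}. They called the method FRGD.

Their main theorem \cite[Theorem 1]{WY} assumes curvature in $[\mu,L]$ along the iterates, Hessian entries with Lipschitz constant $C_H$, and
\begin{equation}\label{eq:old}
\alpha\le\frac{\mu}{(L^2+2C_Hd\|\nabla f(\vw_0)\|)K^2}.
\end{equation}
It shows that the first $K$ steps use descent directions and that each multiplies the gradient norm by at most $\sqrt{1-\alpha\mu}$. Under \eqref{eq:old}, the guaranteed factor over all $K$ steps is no smaller than $1-1/(\kappa^2K)$. The theorem therefore leaves open whether FRGD converges for any fixed $\alpha$, and whether it accelerates.

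\subsection{Our Contributions}
We answer both questions for the unmodified method on nonquadratic functions.
\begin{itemize}[leftmargin=*]
\item Under a Kantorovich condition at $\vw_0$, FRGD converges at an accelerated rate for every $\alpha\le c/L$. Neither the horizon nor the dimension appears (Theorem~\ref{thm:main}).
\item Local acceleration needs only Dini continuity of the Hessian at the minimizer (Theorem~\ref{thm:dini}).
\item Both hypotheses are sharp. Without the first, FRGD can diverge for all small learning rates (Theorem~\ref{thm:div}). Without the second, local convergence can fail (Theorem~\ref{thm:nondini}).
\end{itemize}

\subsection{Related Works}
The closest work is \cite{WY}. Its second theorem gives a CG-type bound for quadratics, but that bound contains the uncontrolled condition number of the matrix of normalized past gradients. It also requires those gradients to be linearly independent, and so covers fewer than $d$ steps.

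Classical convergence results for the Fletcher--Reeves method use a line search \cite{AlBaali}, as do the non-asymptotic bounds of Das Gupta et al.\ \cite{DasGupta}. Dai \cite{Dai} studied NCG with constant step sizes earlier. We have not compared our examples with that paper in detail, and we claim no priority for the bare fact that a constant step can fail. Hu et al.\ \cite{Hu} also derive momentum from ratios of residual norms, with guarantees for quadratics. For constant momentum, the contrast between local acceleration and global failure is known \cite{Polyak,LRP,GTD}. We know of no earlier accelerated rate for FRGD on nonquadratic functions.

We use three earlier ideas. Dividing the search direction by the squared gradient norm is standard in Fletcher--Reeves analyses \cite{AlBaali}. The quantity $h$ comes from Kantorovich's theory of Newton's method \cite{Kant}. Our Lyapunov function is modeled on Uhlenbeck's integrals of the Neumann system \cite{Moser} and their analogues for Ragnisco's discretization \cite{Ragnisco}. These integrals are not conserved by FRGD, and most of our proof concerns their drift. No theorem from these works is needed.

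\subsection{Organization}
Section~\ref{sec:alg} recalls FRGD and explains why linearization does not settle its convergence. Section~\ref{sec:theory} states and discusses the results, and Section~\ref{sec:end} lists open questions. All proofs are in the appendix.

\subsection{Notations}
Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the semidefinite order. The notations $a\lesssim b$ and $O(b)$ hide absolute constants, and $a\asymp b$ means $a\lesssim b\lesssim a$. For a sequence, $\partial a_n=a_n-a_{n-1}$ and $\Delta a_n=a_{n+1}-2a_n+a_{n-1}$. A \emph{modulus} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$. It is \emph{Dini} if $\int_0^1\omega(t)\,dt/t<\infty$.

\section{Algorithm: GD with Adaptive Momentum}\label{sec:alg}
Write $\vr_n=\nabla f(\vw_n)$. FRGD starts with $\vp_0=\vr_0$ and iterates
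\begin{equation}\label{eq:frgd}
\vw_{n+1}=\vw_n-\alpha\vp_n,\qquad
\beta_{n+1}=\frac{\|\vr_{n+1}\|^2}{\|\vr_n\|^2},\qquad
\vp_{n+1}=\vr_{n+1}+\beta_{n+1}\vp_n .
\end{equation}
If a gradient vanishes, the iterates stay at that point. With $\vu_n=\vp_n/\|\vr_n\|^2$ and $\vu_{-1}=\bm0$, the method reads
\begin{equation}\label{eq:u}
\vu_n=\vu_{n-1}+\vr_n/\|\vr_n\|^2,\qquad \vw_{n+1}=\vw_n-\alpha\|\vr_n\|^2\vu_n .
\end{equation}

\noindent{\sc Example 2.1:} Let $f(w)=\mu|w|^2/2$ on $\RR^2=\mathbb C$, and let $a=\sqrt{\alpha\mu}\le1/2$. The ratio $t_n=p_n/r_n$ satisfies
\[
w_{n+1}=(1-a^2t_n)w_n,\qquad t_{n+1}=1+t_n-a^2|t_n|^2 .
\]
Since $t_0=1$, the sequence is real, and $1/a-t_{n+1}=(1/a-t_n)(1-a-a^2t_n)$. Thus $t_n$ increases to $1/a$ at a geometric rate, and $|w_n|\ge(1-a)^n|w_0|$.

However, every complex $t$ with $|t|=1/a$ is a fixed point, and the corresponding factors $|1-a^2t|$ fill the interval $[1-a,1+a]$. A small nonlinearity can move the state along this circle, and nothing pushes it back. Convergence on a quadratic therefore does not by itself imply local convergence on nearby functions.

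\section{Main Theory}\label{sec:theory}
Our main result assumes positive curvature only at the starting point.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$, with $cC\le1/2$, for which the following holds. Let $\nabla^2f$ be $M$-Lipschitz on $\RR^d$, and let $\mu\Ib\preceq\nabla^2f(\vw_0)\preceq L\Ib$ with $\mu>0$. Assume
\[
0<\alpha\le\frac cL,\qquad h:=\frac{M\|\vr_0\|}{\mu^2}\le c,
\]
and put $\lambda=(1-Ch)\mu$. Then FRGD converges to a strict local minimizer $\vw_*$, and for all $n\ge0$,
\begin{equation}\label{eq:rate}
\|\vw_n-\vw_*\|\le C\bigl(1-\sqrt{\alpha\lambda}\bigr)^n\frac{\|\vr_0\|}{\mu},\qquad
\|\vr_n\|\le\min\Bigl\{2,\;C\kappa^{1/4}\bigl(1-\sqrt{\alpha\lambda}\bigr)^n\Bigr\}\|\vr_0\| .
\end{equation}
\end{theorem}

With $\alpha=c/L$, the error falls below $\varepsilon\|\vr_0\|/\mu$ in $O(\sqrt\kappa\log(2/\varepsilon))$ iterations for $0<\varepsilon\le1$, although the method never uses $\mu$. Example 2.1 shows that $\lambda$ cannot exceed $\mu$, so the rate is sharp as $h\to0$. In the notation of \eqref{eq:old} one may take $M=C_Hd$.

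We have not computed $c$, and the proof gives a small value. Also, unlike the finite-horizon theorem of \cite{WY}, Theorem~\ref{thm:main} does not assert a decrease at every step.

Near a minimizer, much less smoothness suffices.

\begin{theorem}\label{thm:dini}
Let $f$ be $C^2$ near $\vw_*$, with $\nabla f(\vw_*)=\bm0$ and $\mu\Ib\preceq\nabla^2f(\vw_*)\preceq L\Ib$, where $\mu>0$. Assume that, near $\vw_*$,
\[
\|\nabla^2f(\vw)-\nabla^2f(\vw_*)\|\le\omega(\|\vw-\vw_*\|)
\]
for a Dini modulus $\omega$. For every $0<\alpha\le c/L$ and $0<\lambda<\mu$, there is a neighborhood of $\vw_*$ such that \eqref{eq:rate} holds whenever $\vw_0$ lies in it.
\end{theorem}

This covers all H\"older continuous Hessians, as well as moduli that behave like $|\log t|^{-p}$ near zero with $p>1$.

\subsection{Sharpness of the Assumptions}
Fix $\phi\in C^\infty(\RR)$ with $0\le\phi''\le1$, $\phi=0$ on $[0,\infty)$, and $\phi''=1$ on $(-\infty,-1]$.

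\begin{theorem}\label{thm:div}
Let $\mu=10^{-5}$, $\vw_0=(1/\mu,0)$, and
\[
f(x,y)=\tfrac\mu2(x^2+y^2)+x+\phi(x+y).
\]
Then $\mu\Ib\preceq\nabla^2f\preceq(2+\mu)\Ib$ and $\nabla^2f$ is Lipschitz, but FRGD satisfies $\|\vw_n\|\to\infty$ for every $\alpha\in(0,1]$.
\end{theorem}

Thus no reduction of the learning rate removes the horizon from \cite[Theorem 1]{WY} under its original hypotheses. Moreover, $h$ is invariant under rescaling $f$ and $\vw$. For any prescribed bounds $\mu,L,M>0$ with $L/\mu\ge2\cdot10^5+1$, a rescaled example diverges for all $\alpha\le2/L$ while $h$ equals one absolute constant. The condition $\|\vr_0\|\le c\mu^2/M$ is therefore optimal up to the value of $c$.

\begin{theorem}\label{thm:nondini}
Let $\omega$ be any modulus that is not Dini, and let $0<\alpha\le1/4$. There is $f\in C^2(\RR^2)$ with $\nabla f(\bm0)=\bm0$ and
\[
\|\nabla^2f(\vw)-\Ib\|\le\min\{\omega(\|\vw\|),1/2\}\quad\text{for all }\vw,
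\]
such that every neighborhood of $\bm0$ contains a starting point for which $\inf_n\|\vr_n\|>0$.
\end{theorem}

By Theorems~\ref{thm:dini} and~\ref{thm:nondini}, a modulus at the minimizer guarantees local convergence for small learning rates if and only if it is Dini. Whenever it guarantees convergence, it also guarantees acceleration.

\section{Concluding Remarks}\label{sec:end}
We proved that FRGD accelerates on nonquadratic functions, found the size of its guaranteed basin up to an absolute constant, and identified the exact modulus condition for local convergence. Three questions remain. Does Theorem~\ref{thm:main} hold for all $\alpha\le1/L$? Is every $-\vp_n$ a descent direction under its hypotheses? What survives with stochastic gradients?

\appendix
\section{Proof of Main Theorems}
We give three lemmas and then prove the theorems in order.

\subsection{A Stability Lemma}
Let $0<\mu\le\ep^2$, where $\ep>0$ is below a sufficiently small absolute constant. Consider vectors with $\vr_{-1}=\vr_0$, $\|\vr_0\|=1$, and
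\begin{equation}\label{eq:rec}
\vr_{n+1}=(1+\beta_n)\vr_n-\beta_n\vr_{n-1}-\Ab_n\vr_n+\|\vr_n\|\vzeta_n,\qquad n\ge0 .
\end{equation}
Here $\Ab_n$ is symmetric, $\rho_n=\|\vr_n\|^2$, and $\beta_n=\rho_n/\rho_{n-1}$, so that $\beta_0=1$. With $\vz_n=\vr_n/\|\vr_n\|$ and $q_n=\sqrt{\beta_{n+1}}$, this becomes
\begin{equation}\label{eq:z}
q_n\vz_{n+1}+q_{n-1}\vz_{n-1}=\bigl((1+\beta_n)\Ib-\Ab_n\bigr)\vz_n+\vzeta_n .
\end{equation}
We compare $\vr_n$ with a scalar sequence that uses the same momentum. Given $\lambda_0\in[\mu/2,\mu]$ and $\lambda_{n+1}=\lambda_n-\delta_n$, put $\eta_{-1}=0$, $R_{-1}=1$, and
\[
\eta_n=\lambda_n+\frac{\beta_n\eta_{n-1}}{1-\eta_{n-1}},\qquad R_n=(1-\eta_{n-1})R_{n-1},\qquad x_n=\frac{R_n}{\|\vr_n\|},\qquad X_n=x_n^2 .
\]
Then $R_{n+1}=(1+\beta_n-\lambda_n)R_n-\beta_nR_{n-1}$. Call the index $n$ \emph{admissible} if
\begin{enumerate}[label=(A\arabic*)]
\item $0<\delta_n\le\mu(\sqrt\mu+\eta_n)$ and $\lambda_{n+1}\ge\mu/2$;
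\item $\lambda_n\Ib\prec\Ab_n\preceq\ep^2\Ib$, and $\|\Ab_n-\Ab_{n-1}\|\le\delta_{n-1}/2$ if $n\ge1$;
\item $X_n\|\vzeta_n\|^2\le\delta_n(\delta_nX_n+\tau_n)$, where $\tau_j\ge0$ is a given sequence with $\sum_{j\le n}\tau_j\le1/100$.
\end{enumerate}

\begin{lemma}\label{lem:stab}
If $0,\dots,N-1$ are admissible, then for $0\le n\le N$,
\[
0<\|\vr_n\|\le2R_n,\qquad \lambda_n\le\eta_n\le6\ep,\qquad |q_{n-1}-1|\le8\ep .
\]
Moreover, $1/2\le\eta_n/\eta_{n-1}\le3$ for $1\le n\le N$.
\end{lemma}

\begin{proof}
Define $\Bb_n=\Ab_n-\lambda_n\Ib$ and
\[
\vl_n=\frac{R_{n+1}\vr_n-R_n\vr_{n+1}}{\rho_n},\qquad U_n=\vl_n^T\bigl(\Bb_n+\tfrac12\delta_n\Ib\bigr)^{-1}\vl_n,
\]
with $\vl_{-1}=\bm0$ and $U_{-1}=0$. The recurrences for $\vr_n$ and $R_n$ give
\begin{equation}\label{eq:ell}
\vl_n=\vl_{n-1}+x_n(\Bb_n\vz_n-\vzeta_n).
\end{equation}
We prove the conclusions, together with $U_{n-1}\le2X_{n-1}$, by induction. They hold for $n=0$. Assume that they hold for $n\le N$ and that $0,\dots,N$ are admissible. No implied constant below depends on $N$, $d$, $\mu$ or $\ep$.

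\medskip\noindent\emph{Step 1: Pointwise bounds.}
For $0\le n\le N$ we have $X_n\ge1/4$, so $\delta_n\le7\ep^3$ and $\|\vzeta_n\|\le\ep^{3/2}$. Also $\|\vl_{n-1}\|^2\le\ep^2U_{n-1}\le2\ep^2X_{n-1}$ and $x_{n-1}/x_n=1+O(\ep)$. By \eqref{eq:ell}, $\|\vl_n\|\le2\ep x_n$, that is,
\[
\bigl\|(1-\eta_n)\vz_n-\vr_{n+1}/\|\vr_n\|\bigr\|\le2\ep .
\]
Hence $|q_n-1+\eta_n|\le2\ep$, $\|\vz_{n+1}-\vz_n\|\lesssim\ep$, and $X_{n+1}/X_n=1+O(\ep)$. Furthermore,
\[
\eta_{n+1}\le\ep^2+\eta_n\frac{(1-\eta_n+2\ep)^2}{1-\eta_n}\le\ep^2+\eta_n(1+5\ep-\eta_n)\le6\ep,
\]
and
\[
g_n:=\frac{\eta_{n+1}}{\eta_n}-1=\frac{\lambda_{n+1}}{\eta_n}+O(\ep)\in[-O(\ep),2].
\]
It remains to prove $U_N\le2X_N$ and $X_{N+1}\ge1/4$.

\medskip\noindent\emph{Step 2: A Lyapunov inequality and a dissipation identity.}
Put $m_n=q_n\vz_n^T\vz_{n+1}$ and $V_n=X_n(1-\eta_n)$, so $m_{-1}=V_{-1}=1$. From the definitions,
\[
x_n\vz_n^T\vl_n=V_n-X_nm_n,\qquad x_n\vz_n^T\vl_{n-1}=X_nm_{n-1}-V_{n-1}.
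\]
Let $\tilde\vl=\vl_n+x_n\vzeta_n=\vl_{n-1}+x_n\Bb_n\vz_n$. Then
\[
\tilde\vl^T\Bb_n^{-1}\tilde\vl-\vl_{n-1}^T\Bb_n^{-1}\vl_{n-1}=x_n\vz_n^T(\tilde\vl+\vl_{n-1})=\partial V_n-X_n\partial m_n+X_n\vz_n^T\vzeta_n .
\]
By (A2), $\vl_{n-1}^T\Bb_n^{-1}\vl_{n-1}\le U_{n-1}$. Cauchy--Schwarz in each eigendirection of $\Bb_n$ gives $U_n\le\tilde\vl^T\Bb_n^{-1}\tilde\vl+2X_n\|\vzeta_n\|^2/\delta_n$. Summing and using (A3),
\begin{equation}\label{eq:lyap}
U_N+1+\sum_{n=0}^NX_n\partial m_n\le X_N+\frac1{50}+\sum_{n=0}^NX_n(\|\vzeta_n\|+2\delta_n).
\end{equation}

Next put
\[
b_n=\beta_{n+1}-\beta_n,\qquad P_n=\frac{V_ng_n}{1+g_n},\qquad d_n=V_n\Bigl(\frac{g_n^2}{1+g_n}+\frac{\delta_n}{\eta_n}\Bigr)\ge0,
\]
with $P_{-1}=1$. We have $\beta_{n+1}=(\eta_{n+1}-\lambda_{n+1})(1/\eta_n-1)$ and $X_n(\eta_n-\lambda_n)=V_{n-1}\eta_{n-1}$. Thus, for $n\ge1$,
\[
X_nb_n=V_n\frac{\eta_{n+1}-\eta_n+\delta_n}{\eta_n}+V_{n-1}\eta_{n-1}\Bigl(\frac1{\eta_n}-\frac1{\eta_{n-1}}\Bigr),
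\]
which is
\begin{equation}\label{eq:diss}
X_nb_n=\partial P_n+d_n .
\end{equation}
This also holds for $n=0$, because $\beta_1=V_0(g_0+\delta_0/\eta_0)$.

Let $\cD=\sum_{n=0}^Nd_n$ and $\cS=1+X_N+\cD$. Steps 3--7 will show that
\begin{equation}\label{eq:goal}
2\sum_{n=0}^NX_n\partial m_n=\sum_{n=0}^NX_nb_n+O(\ep^{1/4}\cS).
\end{equation}
Write $\|a\|_X^2=\sum X_n|a_n|^2$, summed over those $n\in[0,N]$ for which $a_n$ is specified. We will freely use two consequences of Step 1. Neighboring weights $X_n$ are comparable. Also, a bounded number of terms of size $O(\ep X_n)$ at either end of $[0,N]$ contribute $O(\ep\cS)$.

The definition of $d_n$, (A3) and Cauchy--Schwarz give
\begin{equation}\label{eq:basic}
\|g\|_X^2\lesssim\cS,\qquad\sum X_n\delta_n\lesssim\ep\cS,\qquad\|\vzeta\|_X^2\lesssim\ep^3\cS,\qquad\sum X_n\|\vzeta_n\|\lesssim\sqrt\ep\,\cS .
\end{equation}

\medskip\noindent\emph{Step 3: The dissipation controls the momentum.}
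Let $\beta_n^*=(1-\sqrt{\lambda_n})^2$, $e_n=1-X_n/X_{n+1}$, and $s_n=\sqrt{\lambda_{n+1}}$. Let $W_n,\Phi_n$ be the values at $(\eta_n,s_n)$ of
\[
W=\frac{(s-\eta)^2}{\eta},\qquad\Phi=\frac{s-\eta}{s+\eta}\,W .
\]
Then $|\Phi_n|\le W_n\le2$. Substituting $\beta_{n+1}=(1+g_n-s_n^2/\eta_n)(1-\eta_n)$ gives
\begin{equation}\label{eq:W}
\beta_{n+1}-\beta^*_{n+1}=(1-\eta_n)g_n-W_n,\qquad(1-\eta_n)e_n=\frac{s_n^2-\eta_n^2}{\eta_n}-g_n .
\end{equation}
The partial derivatives satisfy $|\Phi_\eta|\le5W/\eta$ and $|\Phi_s|\le4W/(s+\eta)$, and $W$ is jointly convex. By (A1), $(s_n-s_{n+1})/(\sqrt\mu+\eta_{n+1})\lesssim\sqrt{\delta_{n+1}/\eta_{n+1}}$ for $n<N$. Integrating along a segment therefore gives
\[
|\Phi_{n+1}-\Phi_n|\lesssim(W_n+W_{n+1})\bigl(|g_n|+\sqrt{\delta_{n+1}/\eta_{n+1}}\bigr).
\]
By \eqref{eq:W} and summation by parts,
\[
\sum_{n=0}^N\frac{X_{n+1}}{1-\eta_n}(W_n^2-g_n\Phi_n)=\sum_{n=0}^N(X_{n+1}-X_n)\Phi_n\lesssim\cS+\|W\|_X\sqrt\cS .
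\]
Hence $\|W\|_X^2\lesssim\cS$.

Since $(s^2-\eta^2)/\eta=W+2(s-\eta)$, we have $|e_n|\lesssim|g_n|+W_n+\sqrt{\ep W_n}$. Together with $|e_n|\lesssim\ep$, this yields $e_n^2\lesssim\ep(|g_n|+W_n)$. Consequently,
\begin{equation}\label{eq:e}
\|e^2\|_X\lesssim\ep\sqrt\cS .
\end{equation}
For $1\le n\le N$ define
\[
\sigma_n=|\beta_n-\beta_n^*|+|\beta_{n+1}-\beta^*_{n+1}|+\sqrt{\delta_n/\ep}+\|\vzeta_n\|,
\]
and put $\sigma_n=\ep$ for all other integers $n$. Then $\sigma_n\lesssim\ep$ and $\|\sigma\|_X^2\lesssim\cS$. By (A1), for $1\le n\le N$,
\begin{equation}\label{eq:slow}
\delta_n+|\beta^*_{n+1}-\beta_n^*|\lesssim\delta_n/\sqrt\mu\lesssim\sqrt{\ep\delta_n}\le\ep\sigma_n .
\end{equation}

\medskip\noindent\emph{Step 4: Averaging.}
Let $\cK_j=\ep(1+\ep|j|)^{-6}$ and $\bar\sigma_n=\sigma_n+\sum_{j\in\mathbb Z}\cK_{n-j}\sigma_j$. We claim that
\begin{equation}\label{eq:avg}
\|\bar\sigma\|_X^2\lesssim\cS .
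\end{equation}
Since $\sum\cK_j\lesssim1$, it suffices to bound $\sum_{n=0}^N\sum_j\cK_{n-j}X_n\sigma_j^2$. From $|X_{i+1}^{1/4}-X_i^{1/4}|\lesssim X_i^{1/4}|e_i|$ and H\"older's inequality,
\[
X_n\lesssim X_j+|n-j|^3\sum_{\min(n,j)\le i<\max(n,j)}X_ie_i^4\qquad(0\le n,j\le N).
\]
So the terms with $0\le j\le N$ contribute at most a constant times
\[
\|\sigma\|_X^2+\ep^2\|e^2\|_X^2\sum_l\cK_l\,l^4\lesssim\cS .
\]
The remaining terms contribute at most a constant times
\[
\ep^2\sum_{l=0}^N\frac{X_l+X_{N-l}}{(1+\ep l)^5}\lesssim\ep^2\sum_{l\ge0}\frac{1+X_N+l^3\ep^2\cS}{(1+\ep l)^5}\lesssim\cS .
\]

\medskip\noindent\emph{Step 5: The normalization $\|\vz_j\|=1$ controls other quadratic forms.}
For $\psi\in C^8[0,1]$, let $|\psi|_*$ be its $C^8$ norm. We claim that, for $1\le n\le N$ and $k\in\{n,n+1\}$,
\begin{equation}\label{eq:obs}
\bigl|\vz_k^T\psi(\Ab_n)\vz_k-\vz_{k-1}^T\psi(\Ab_n)\vz_{k-1}\bigr|+\bigl|\vz_n^T\psi(\Ab_n)(\vz_{n+1}-\vz_{n-1})\bigr|\lesssim|\psi|_*\sqrt\ep\,\bar\sigma_n .
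\end{equation}
Fix $n$ and assume $|\psi|_*\le1$. Extend $\vz_j$ by $\vz_0$ for $j<0$ and by $\vz_{N+1}$ for $j>N+1$. Put
\[
q_*=1-\sqrt{\lambda_n},\qquad T(a)=\frac{1+q_*^2-a}{q_*}=2-\frac{a-\lambda_n}{q_*},\qquad\vy_j=\vz_{j+1}+\vz_{j-1}-T(\Ab_n)\vz_j .
\]
For $j\notin[1,N]$ we have $\|\vy_j\|\lesssim\ep=\sigma_j$. For $j\in[1,N]$, \eqref{eq:z}, (A2) and \eqref{eq:slow} give $\|\vy_j\|\lesssim\sigma_j+\ep\sum_i\sigma_i$, with $i$ running between $j$ and $n$. Interchanging sums,
\begin{equation}\label{eq:force}
\sum_j\ep(1+\ep|n-j|)^{-7}\|\vy_j\|\lesssim\bar\sigma_n .
\end{equation}

Work in an orthonormal eigenbasis of $\Ab_n$. Consider one coordinate $z_j,y_j$, with eigenvalue $a$. Put $T=T(a)$, $u=4-T^2\in[0,5\ep^2]$, $Z_j=z_j^2$, and $I_j=Z_j+Z_{j+1}-Tz_jz_{j+1}$. Direct substitution gives
\begin{equation}\label{eq:square}
\partial I_j=y_j(z_{j+1}-z_{j-1}),\qquad(u+\Delta)Z_j=I_j+I_{j-1}+Tz_jy_j .
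\end{equation}
Fix a smooth cutoff $\chi$ equal to $1$ on $[0,5]$ and to $0$ on $[10,\infty)$. Define
\[
\Psi(v)=\bigl[\psi(1+q_*^2-q_*\sqrt{4-v})-\psi(\lambda_n)\bigr]\chi(v/\ep^2),
\]
interpreted as $0$ for $v\ge10\ep^2$. Then $\psi(a)=\psi(\lambda_n)+\Psi(u)$. The bracket vanishes at $v=0$, so $|\Psi^{(i)}|\lesssim\ep^{2-2i}$ for $i\le8$.

The operator $-\Delta$ has Fourier symbol $\Lambda(\theta)=2-2\cos\theta$. Set
\[
Q(\theta)=\frac{\Psi(u)-\Psi(\Lambda)}{u-\Lambda}=\int_0^1\Psi'\bigl(u+t(\Lambda-u)\bigr)\,dt .
\]
Using the integral when $\Lambda\le10\ep^2$, and $Q=\Psi(u)/(u-\Lambda)$ otherwise, we obtain
\[
|Q^{(i)}(\theta)|\lesssim\ep^2(\ep+|\theta|)^{-2-i}\qquad(|\theta|\le\pi,\ 0\le i\le7).
\]
The $i$th derivatives of $Q$ and of $(1-e^{\mathrm i\theta})Q$ thus have $L^1$ norms $O(\ep^{1-i})$ and $O(\ep^{2-i}\log(1/\ep))$, respectively. Integration by parts bounds the Fourier coefficients, uniformly in $u$:
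\[
|\hat Q_j|\lesssim\ep(1+\ep|j|)^{-7},\qquad|\partial\hat Q_j|\lesssim\ep^{3/2}(1+\ep|j|)^{-7}.
\]
All sequences here are bounded and all kernels are summable, so \eqref{eq:square} gives
\[
\Psi(u)\,\partial Z=\Psi(-\Delta)\,\partial Z+\hat Q*(\partial I_\cdot+\partial I_{\cdot-1})+T\,(\partial\hat Q)*(zy).
\]
Now sum over the coordinates. The first term on the right disappears, because $\Psi(-\Delta)$ is the same operator in every coordinate and the $Z_j$ sum to $1$. By Cauchy--Schwarz, the sums of $|\partial I_j|$ and $|z_jy_j|$ over the coordinates are $O(\ep\|\vy_j\|)$ and $O(\|\vy_j\|)$. With \eqref{eq:force}, this bounds the first term of \eqref{eq:obs}.

For the second term, use $Tz_n(z_{n+1}-z_{n-1})=Z_{n+1}-Z_{n-1}-\partial I_n$ and apply the first bound to $\psi/T$. This is allowed since $T\ge1/2$ on $[0,1]$. The terms $\partial I_n$ contribute $O(\ep\sigma_n)$.

\medskip\noindent\emph{Step 6: The momentum varies slowly.}
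Let $k_n=1+\beta_{n+1}-2m_n=(1-q_n)^2+2q_n(1-\vz_n^T\vz_{n+1})$. Since $|b_n|\lesssim\sigma_n$, \eqref{eq:obs} gives $|\partial k_n|\lesssim\sqrt\ep\,\bar\sigma_n$ for $1\le n\le N$. Multiplying \eqref{eq:z} by $\vz_n^T$ gives
\[
b_n=k_n+k_{n-1}-2\vz_n^T\Ab_n\vz_n+2\vz_n^T\vzeta_n .
\]
Take differences for $2\le n\le N$. On this range, \eqref{eq:basic}, \eqref{eq:slow}, \eqref{eq:avg} and \eqref{eq:obs} yield $\|\partial b\|_X\lesssim\sqrt{\ep\cS}$. Also $b_n=\partial(\beta-\beta^*)_{n+1}+O(\ep\sigma_n)$. Substituting this for one factor in $\sum X_nb_n^2$ and summing by parts,
\[
\|b\|_X^2\lesssim\|\sigma\|_X\|\partial b\|_X+\ep\cS\lesssim\sqrt\ep\,\cS .
\]
From $e_n=1-\beta_{n+1}/(1-\eta_n)^2$ we get $|\partial e_n|\lesssim|b_n|+\ep|g_{n-1}|$ for $1\le n\le N$. Moreover, $\Delta X_n=X_n\partial e_n+X_{n+1}e_n^2$. With \eqref{eq:e}, we conclude that
\begin{equation}\label{eq:small}
\|b\|_X+\|\partial e\|_X+\|\Delta X/X\|_X+\|\delta\|_X+\sqrt\ep\,\|\bar\sigma\|_X\lesssim\ep^{1/4}\sqrt\cS .
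\end{equation}

\medskip\noindent\emph{Step 7: Proof of \eqref{eq:goal}.}
Both $\partial m_n$ and $b_n$ are $O(\ep)$, so we may assume $N\ge10$. The matrix
\[
\Yb_n=\vz_n(q_n\vz_{n+1}-q_{n-1}\vz_{n-1})^T
\]
has rank at most one, norm $O(\ep)$, and trace $\partial m_n$.

Fix $2\le n\le N-1$ and again use an eigenbasis of $\Ab_n$. For a coordinate with eigenvalue $a$, let $Y_j=\partial(q_jz_jz_{j+1})$ be the diagonal entry of $\Yb_j$. Write $q=q_{n-1}$ and $t=1+q^2-a$. Multiply \eqref{eq:z} at index $n$ by $q_nz_{n+1}-q_{n-1}z_{n-1}$. Next multiply it at the indices $n\pm1$ by $z_{n\pm1}$ and subtract the two. This gives
\begin{align*}
tY_n&=q^2(Z_{n+1}-Z_{n-1})+b_nZ_{n+1},\\
4Y_n+\Delta Y_n&=t(Z_{n+1}-Z_{n-1})+b_nZ_{n+1}+b_{n-1}Z_{n-1},
\end{align*}
up to errors whose absolute values sum over the coordinates to $O(E_n)$, where $E_n=\sum_{|j-n|\le1}(\|\vzeta_j\|+\delta_j)$.

Add twice the first equation to $q$ times the second, divide by $t+2q$, and sum over the coordinates. The terms $q(Z_{n+1}-Z_{n-1})$ sum to zero. With $\Gb_n=((1+q_{n-1})^2\Ib-\Ab_n)^{-1}=\frac14\Ib+O(\ep)$, we obtain
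\begin{multline}\label{eq:m}
2\partial m_n=(2+q_{n-1})\,b_n\,\vz_{n+1}^T\Gb_n\vz_{n+1}+q_{n-1}b_{n-1}\,\vz_{n-1}^T\Gb_n\vz_{n-1}\\
-q_{n-1}\tr(\Gb_n\Delta\Yb_n)+O(E_n).
\end{multline}
Multiply by $X_n$ and sum over $n$. By \eqref{eq:basic}, the errors total $O(\sqrt\ep\,\cS)$.

Up to end terms, the first two terms of \eqref{eq:m} give $\sum_{n=2}^{N-2}\xi_nX_nb_n$, where
\[
\xi_n=(2+q_{n-1})\vz_{n+1}^T\Gb_n\vz_{n+1}+\frac{q_n}{1-e_n}\vz_n^T\Gb_{n+1}\vz_n=1+O(\ep).
\]
By the resolvent identity and \eqref{eq:obs},
\[
|\partial\xi_n|\lesssim|b_n|+|b_{n-1}|+|\partial e_n|+\delta_n+\delta_{n-1}+\sqrt\ep\,\bar\sigma_n .
\]
Since $|P_n|\lesssim X_n|g_n|$, \eqref{eq:diss}, summation by parts and \eqref{eq:small} give
\[
\Bigl|\sum(\xi_n-1)X_nb_n\Bigr|\lesssim\ep\cS+\|g\|_X\|\partial\xi\|_X\lesssim\ep^{1/4}\cS .
\]

For the third term, let $\psi_n(a)=X_nq_{n-1}/((1+q_{n-1})^2-a)$. Sum by parts twice. Then replace $\Ab_{n\pm1}$ by $\Ab_n$, which costs $O(X_nE_n)$ per term. We get
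\[
\sum\tr\bigl(\psi_n(\Ab_n)\Delta\Yb_n\bigr)=\sum\tr\bigl((\Delta\psi_n)(\Ab_n)\Yb_n\bigr)+O(\sqrt\ep\,\cS).
\]
Here $|\Delta\psi_n|_*\lesssim|\Delta X_n|+X_n(|b_n|+|b_{n-1}|)$. By \eqref{eq:obs}, $|\tr(\psi(\Ab_n)\Yb_n)|\lesssim|\psi|_*(|b_n|+\sqrt\ep\,\bar\sigma_n)$ for every $\psi$. Cauchy--Schwarz and \eqref{eq:small} now bound the sum by $O(\sqrt\ep\,\cS)$. This proves \eqref{eq:goal}.

\medskip\noindent\emph{Step 8: Closing the induction.}
By \eqref{eq:diss}, $\sum_{n=0}^NX_nb_n=P_N-1+\cD$, and Step 1 gives $P_N\ge-O(\ep)X_N$. Inserting \eqref{eq:goal} and \eqref{eq:basic} into \eqref{eq:lyap},
\[
U_N+\tfrac12+\tfrac12\cD\le X_N+\tfrac1{50}+O(\ep^{1/4})(1+X_N+\cD).
\]
For $\ep$ below an absolute constant, this implies $U_N+0.4\le1.1X_N$. Hence $U_N\le2X_N$ and $X_{N+1}\ge(1-O(\ep))X_N\ge1/4$.
\end{proof}

\subsection{Decay of the Gradients and Size of the Steps}
\begin{lemma}\label{lem:decay}
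Assume that $0,\dots,N-1$ are admissible. Let $\mu/2\le\lambda\le\lambda_N$ and $\nu=1-\sqrt\lambda$. Then for $0\le n\le N$,
\[
\rho_n\sum_{j=0}^n\frac1{\rho_j}\le\frac{2\eta_n}\mu,\qquad\rho_n\lesssim\frac{\ep\,\nu^{2n}}{\sqrt\mu},\qquad\sum_{j=n}^N\rho_j\lesssim\frac{\nu^{2n}}{\sqrt\mu},\qquad\sum_{j=0}^N\|\vr_j\|\lesssim\frac1{\sqrt\mu}.
\]
\end{lemma}
\begin{proof}
The numbers $J_n=\eta_n/\rho_n$ satisfy $J_n=\lambda_n/\rho_n+J_{n-1}/(1-\eta_{n-1})$, which gives the first bound. Since $\rho_j\le4$, it follows that $J_n\ge\mu n/8$. The same recurrence gives
\[
\frac{J_{n-1}}{1-\eta_{n-1}}=\Bigl(1-\frac{\lambda_n}{\eta_n}\Bigr)(1-\eta_n)\frac{J_n}{1-\eta_n}\le\nu^2\frac{J_n}{1-\eta_n},
\]
because $\eta_n+\lambda_n/\eta_n\ge2\sqrt{\lambda_n}$. Let $n_0=\lceil\mu^{-1/2}\rceil$, so that $\nu^{n_0}\gtrsim1$. Then $J_n\gtrsim\sqrt\mu\,\nu^{-2n}$ for $n_0\le n\le N$.

Now $\rho_n\le6\ep/J_n$. Also $\rho_j\le1/J_j-1/J_{j+1}$ for $j<N$, so $\sum_{j=n}^N\rho_j\le1/J_n$. This proves the second and third bounds for $n\ge n_0$, and $\rho_j\le4$ extends them to $n<n_0$. For the last bound, apply Cauchy--Schwarz and the third bound on consecutive blocks of length $n_0$, and sum the geometric series.
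\end{proof}

For FRGD with $\alpha=1$, put $\Hb_n=\int_0^1\nabla^2f(\vw_n-t\vp_n)\,dt$. Then $\vr_{n+1}=\vr_n-\Hb_n\vp_n$.

\begin{lemma}\label{lem:step}
In Lemma~\ref{lem:decay}, suppose that the $\vr_n$ come from FRGD with $\alpha=1$, and that $\Hb_j\succeq\frac\mu2\Ib$ for $j<N$. Then for $0\le n\le N$,
\[
\vr_n^T\vp_n\le2\mu^{-1/2}\rho_n,\qquad\|\vp_n\|^2\le8\mu^{-3/2}\eta_n\rho_n .
\]
\end{lemma}
\begin{proof}
Let $\pi_j=\vr_j^T\vu_j$. Then $\pi_0=1$, and by \eqref{eq:u},
\[
\pi_{j+1}=1+\pi_j-\vp_j^T\Hb_j\vp_j/\rho_j\le1+\pi_j-\mu\pi_j^2/2 .
\]
By induction, $\pi_j\le1+\sqrt{2/\mu}\le2/\sqrt\mu$. Also $\|\vu_j\|^2-\|\vu_{j-1}\|^2=(2\pi_j-1)/\rho_j$. Sum this identity and use the first bound of Lemma~\ref{lem:decay}.
\end{proof}

\subsection{The Convergence Theorems}
We may assume $\vr_0\ne\bm0$. Put $s=\alpha\|\vr_0\|$ and replace $f$ by $\alpha s^{-2}f(\vw_0+s\,\cdot)$. This reduces FRGD to the case $\alpha=1$, $\|\vr_0\|=1$. It multiplies $\mu,L,\lambda$ by the original $\alpha$ and leaves $h$ and $\kappa$ unchanged. We use these units and take $\ep^2=2L\le2c$.

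\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $M>0$, since the case $M=0$ follows by letting $M\downarrow0$. In the present units, $M=h\mu^2$. The gradients satisfy \eqref{eq:rec} with $\Ab_n=\Hb_n$, $\vzeta_0=\bm0$, and
\[
\|\vr_n\|\vzeta_n=-\beta_n(\Hb_n-\Hb_{n-1})\vp_{n-1}\qquad(n\ge1).
\]
Define recursively
\[
\lambda_0=(1-h)\mu,\qquad\delta_n=12h\mu\bigl(\eta_nR_n+\sqrt\mu\,\|\vr_n\|\bigr),\qquad\tau_n=C_1h\,\eta_nR_n,
\]
where $C_1$ is an absolute constant chosen below. Suppose that $0,\dots,N-1$ are admissible, so that all three lemmas apply. We show that $N$ is admissible if $c$ is small.

Since $\sum_{n\le N}\eta_nR_n=1-R_{N+1}\le1$, Lemma~\ref{lem:decay} gives
\begin{equation}\label{eq:budget}
\sum_{n\le N}\delta_n\lesssim h\mu,\qquad\sum_{n\le N}\tau_n\le C_1h .
\end{equation}
Together with $R_N\le1$ and $\|\vr_N\|\le2$, this proves (A1).

By Lemma~\ref{lem:step} and $\|\vr_n\|\le2R_n$, for $n\le N$ we have
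\begin{equation}\label{eq:path}
M\|\vp_n\|\le\sqrt2\,h\mu(\eta_n+\sqrt\mu)\|\vr_n\|\le\delta_n/4 .
\end{equation}
For $N\ge1$, Lemma~\ref{lem:stab} gives $\delta_N\le3\delta_{N-1}$, so
\[
\|\Hb_N-\Hb_{N-1}\|\le\tfrac M2(\|\vp_N\|+\|\vp_{N-1}\|)\le\delta_{N-1}/2 .
\]
Also $\|\Hb_0-\nabla^2f(\vw_0)\|\le M/2<h\mu$. Summing these bounds and using \eqref{eq:budget} gives $\lambda_N\Ib\prec\Hb_N\preceq2L\Ib$. This proves (A2).

Condition (A3) is immediate for $N=0$. For $N\ge1$, both $\|\vp_N\|^2$ and $\|\vp_{N-1}\|^2$ are $O(\mu^{-3/2}\eta_N\rho_N)$. Hence $\|\vzeta_N\|\lesssim h\sqrt\mu\,\eta_N\|\vr_N\|$, and
\[
X_N\|\vzeta_N\|^2\lesssim h^2\mu\,\eta_N^2R_N^2\le\delta_N\,h\eta_NR_N .
\]
This proves (A3), on choosing first $C_1$ large and then $c$ small.

Thus every index is admissible, and $\lambda_n\ge\lambda=(1-Ch)\mu$ by \eqref{eq:budget}. Since $\ep/\sqrt\mu=\sqrt{2\kappa}$, Lemmas~\ref{lem:stab} and~\ref{lem:decay} give the gradient bound in \eqref{eq:rate}.

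By \eqref{eq:budget} and \eqref{eq:path}, $\sum\|\vp_n\|\lesssim1/\mu$. The iterates therefore converge to a critical point $\vw_*$ and stay inside a ball of radius $O(1/\mu)$ about $\vw_0$. On this ball, $\nabla^2f\succeq(1-O(h))\mu\Ib\succeq\frac\mu2\Ib$. Convexity and Lemmas~\ref{lem:decay} and~\ref{lem:step} give
\begin{equation}\label{eq:dist}
\frac\mu4\|\vw_n-\vw_*\|^2\le f(\vw_n)-f(\vw_*)\le\sum_{j\ge n}\vr_j^T\vp_j\lesssim\frac{\nu^{2n}}\mu .
\end{equation}
Returning to the original units proves \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dini}]
We may assume $\lambda\ge\mu/2$. Put $\nu=1-\sqrt\lambda$ and $\Ab=\nabla^2f(\vw_*)$. The rescaled modulus is $\omega_s(t)=\alpha\,\omega(st)$, with the original $\alpha$. As the starting point approaches the minimizer, $s\to0$. We may therefore assume that $\nabla^2f\succeq\frac\mu2\Ib$ on the closed ball $\mathcal B$ of radius $6/\mu$ about $\vw_*$, and that $\|\vw_0-\vw_*\|\le2/\mu$.

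With $\vp_{-1}=\bm0$, recurrence \eqref{eq:rec} holds for $\Ab_n=\Ab$ and
\[
\|\vr_n\|\vzeta_n=-(\Hb_n-\Ab)\vp_n+\beta_n(\Hb_{n-1}-\Ab)\vp_{n-1}.
\]
For a large absolute constant $C_2$, take
\[
\lambda_0=\frac{\lambda+\mu}2,\qquad\tau_n=0,\qquad\delta_n=\frac3\mu\,\omega_s\bigl(C_2\kappa^{1/4}\nu^n/\mu\bigr)+s2^{-n}.
\]
By comparison with the Dini integral, $\sum_n\delta_n\to0$ as $s\to0$. Choose the neighborhood so that this sum is below $\min\{\mu^{3/2},(\mu-\lambda)/2\}$. Then $\lambda_n\ge\lambda$, and (A1) and (A2) hold at each stage of the following induction.

Suppose that $0,\dots,N-1$ are admissible and that $\vw_0,\dots,\vw_N\in\mathcal B$. For $n\le N$, strong convexity gives $\|\vw_n-\vw_*\|\le2\|\vr_n\|/\mu$, and Lemma~\ref{lem:step} gives $\|\vp_n\|\le\|\vr_n\|/\mu$. So the segment $[\vw_n,\vw_{n+1}]$ lies within $3\|\vr_n\|/\mu\le6/\mu$ of $\vw_*$. In particular, $\vw_{N+1}\in\mathcal B$ and $\|\Hb_n-\Ab\|\le\omega_s(3\|\vr_n\|/\mu)$. Lemma~\ref{lem:decay} now gives $\|\vzeta_N\|\le\delta_N$, which is (A3).

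All indices are therefore admissible. Lemmas~\ref{lem:stab} and~\ref{lem:decay} give the gradient bound and hence $\vw_n\to\vw_*$. The distance bound follows as in \eqref{eq:dist}.
\end{proof}

\subsection{The Counterexamples}
\begin{proof}[Proof of Theorem~\ref{thm:div}]
The Hessian bounds are immediate, and $\phi'''$ is bounded. Write $\vw_n=(x_n,y_n)$. Until the first index $k$ with $x_k<0$, the iterates move left along the $x$-axis by at least $\alpha$ per step, and $\vr_n=(1+\mu x_n,0)$ has norm in $[1,2]$. By \eqref{eq:u}, $\vu_{k-1}=(U,0)$ with $U\ge k/2$. Each of these steps has length at most $4\alpha U$, so $10^5<4\alpha Uk\le8\alpha U^2$. Hence $\alpha U^2>12500$ and $U>100$.

Consider the cone $\mathcal C=\{(-\xi,y):|y|\le\xi/3\}$, which contains $\vw_k$. On $\mathcal C$, the number $v=\phi'(y-\xi)$ satisfies $|v|\ge2\xi/3-1$. Since $\nabla f=(1+v,v)+\mu\vw$,
\[
\|\nabla f\|\ge\max\{\tfrac12,\tfrac23\xi-1\}-2\mu\xi\ge(1+\xi)/8\quad\text{on }\mathcal C .
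\]
We show by induction that $\|\vu_n-(U,0)\|\le U/4$ for all $n\ge k$. If this holds for $k\le j<n$, then the corresponding steps lie in $\mathcal C$, and so do $\vw_k,\dots,\vw_n$. With $\xi_j=-x_j$,
\[
1+\xi_{j+1}\ge1+\xi_j+\tfrac34\alpha U\frac{(1+\xi_j)^2}{64}\ge\Bigl(1+\frac{\alpha U}{100}\Bigr)(1+\xi_j)\qquad(k\le j<n).
\]
It follows that
\[
\|\vu_n-(U,0)\|\le\sum_{j=k}^n\frac8{1+\xi_j}\le8+\frac{800}{\alpha U}\le\frac U4 .
\]
This closes the induction and shows that $\xi_n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nondini}]
Replace $\omega$ by $\min\{\omega,1/2\}$, identify $\RR^2$ with $\mathbb C$, and put $a=\sqrt\alpha$. In this proof, implied constants may depend on $\alpha$, and $\vartheta>0$ is sufficiently small in terms of $\alpha$. We prescribe an orbit that drifts along the circle of Example 2.1, and then construct $f$ to fit it.

Fix any $r_0>0$. For nonzero numbers $T_n$ with $T_0=1$, to be chosen below, define
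\[
\chi_n=\overline{(T_{n+1}-1)/T_n},\qquad r_{n+1}=\chi_nr_n,\qquad p_n=T_nr_n,
\]
\[
D_n=\sum_{j\ge n}r_j(\chi_j-1+\alpha T_j),\qquad w_n=r_n+D_n .
\]
If the series converges, then $p_{n+1}=r_{n+1}+|\chi_n|^2p_n$ and $w_{n+1}=w_n-\alpha p_n$. So this is an FRGD orbit for every $f$ with $\nabla f(w_n)=r_n$.

\medskip\noindent\emph{The gradients.}
Let $t_n$ be the real sequence of Example 2.1. We have $\sum_n(1/a-t_n)<\infty$, whereas $\sum_n\omega((1-a)^nr_0/2)=\infty$. Choose $m\ge1$ with
\[
1/a-t_m\le\vartheta\,\omega\bigl((1-a)^mr_0/2\bigr).
\]
Put $T_n=t_n$ for $n<m$. For $n\ge m$, put $T_n=e^{\mathrm i\varphi_n}/a$, where $\varphi_m=0$, $\varphi_*=\arccos(a/2)$, and
\[
\gamma_n=\varphi_*-\varphi_n,\qquad\theta_n:=\varphi_{n+1}-\varphi_n=\vartheta\,\omega(|r_n|/2)\,\gamma_n^{3/2}.
\]
Thus $\gamma_n/2\le\gamma_{n+1}\le\gamma_n$. Set $\gamma_n=\varphi_*$ for $n<m$.

For $n<m$ we have $\chi_n\in[1-a,1-\alpha/2]$. For $n\ge m$,
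\[
\chi_n=e^{-\mathrm i\theta_n}-ae^{\mathrm i\varphi_n},\qquad1-|\chi_n|^2=2a(\cos\varphi_{n+1}-\cos\varphi_*)\asymp\gamma_n .
\]
Hence $|\chi_n|\ge1-a$ and $|r_n|-|r_{n+1}|\asymp\gamma_n|r_n|$ for all $n$. Let $r_\infty=\lim|r_n|$. For $n\ge m$ we have $\sqrt{\gamma_n}-\sqrt{\gamma_{n+1}}\ge\frac\vartheta2\omega(|r_n|/2)\gamma_n$, so
\[
\int_{r_\infty}^{|r_m|}\frac{\omega(t/2)}t\,dt\lesssim\sum_{n\ge m}\omega(|r_n|/2)\gamma_n<\infty .
\]
Since $\omega$ is not Dini, $r_\infty>0$. It follows that $\gamma_n\to0$.

\medskip\noindent\emph{The positions.}
For $j\ge m$, the summand of $D_n$ equals
\[
r_j(e^{-\mathrm i\theta_j}-1)=(r_j-r_{j+1})\Gamma(\varphi_j,\theta_j),\qquad\Gamma(\varphi,\theta)=\frac{e^{-\mathrm i\theta}-1}{1-e^{-\mathrm i\theta}+ae^{\mathrm i\varphi}} .
\]
The series converges because $\sum\theta_j\le\varphi_*$. For small $\theta\ge0$ we have $|\Gamma|+|\Gamma_\varphi|\lesssim\theta$ and $|\Gamma_\theta|\lesssim1$. Since $\varphi_j$ increases and $\theta_j$ decreases, the total variation of $\Gamma(\varphi_j,\theta_j)$ over $j\ge n$ is $O(\theta_n)$. Summation by parts gives $|D_n|\lesssim\theta_n|r_n|$ for $n\ge m$.

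For $j<m$, the summand vanishes except at $j=m-1$, where it equals $r_{m-1}(1/a-t_m)/t_{m-1}$. By the choice of $m$,
\[
|D_n|\lesssim\vartheta\,\omega(|r_n|/2)\,\gamma_n^{3/2}|r_n|\qquad\text{for all }n\ge0 .
\]

\medskip\noindent\emph{The function.}
Choose $c_1>0$, depending only on $\alpha$, with $|r_n|-|r_{n+1}|\ge c_1\gamma_n|r_n|$. Put $l_n=c_1\gamma_n|r_n|/8$. For small $\vartheta$ we have $|D_n|\le l_n$. The discs of radius $l_n$ about $w_n$ are then disjoint, and the $n$th disc lies in $\{|r_n|/2\le|w|\le2|r_n|\}$.

Let $\Theta$ be smooth, supported in the unit disc, and equal to $1$ near $0$. Using the real inner product, define
\[
F_n(w)=-\langle D_n,w-w_n\rangle\,\Theta\bigl((w-w_n)/l_n\bigr).
\]
Then $\nabla F_n(w_n)=r_n-w_n$, and
\[
\|\nabla^2F_n\|\lesssim|D_n|/l_n\lesssim\vartheta\,\omega(|r_n|/2)\sqrt{\gamma_n}\longrightarrow0 .
\]
Since the supports are disjoint, $F=\sum F_n$ converges in $C^2$. It is supported in $\{r_\infty/2\le|w|\le2r_0\}$, and $\|\nabla^2F(w)\|\le\omega(|w|)$ for small $\vartheta$. On $|w|^2/2+F$, FRGD started at $w_0$ has $|r_n|\ge r_\infty>0$ for all $n$.

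Finally, repeat the construction with a new $r_0$ smaller than $r_\infty/8$, and continue indefinitely. The resulting perturbations are supported in disjoint annuli shrinking to $0$. Their sum converges in $C^2$ because $\omega(0+)=0$. Adding this sum to $|w|^2/2$ gives the required function.
\end{proof}

\end{document}
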